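\documentclass[12pt,a4paper]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand\RR{\mathbb{R}}
\newcommand\Pb{\mathbf{P}}
\newcommand\Ex{\mathbf{E}}
\newcommand\LL{\mathcal{L}}
\newcommand\FF{\mathscr{F}}
\newcommand\dd{\,{\rm d}}
\newcommand\Proof{\noindent{\bf Proof. }}
\newcommand\End{\hfill$\square$\bigskip}

\begin{document}
\title{Hypotheses Testing: Poisson Versus Self-correcting with Unknown Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We test a Poisson process of unknown intensity against a self-correcting point
process whose rate and monotone feedback function are both unknown. A single
test is constructed and compared with the Neyman--Pearson test that knows the
alternative. When the latter attains the $p$-value $e^{-L}$, our test attains
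$e^{-L+O(L^{2/3})}$. This holds uniformly in the length of the record and,
under a mild growth restriction, in the feedback. No test can improve the
exponent $2/3$. It follows that the test is consistent, with Bahadur
efficiency one, against every sequence of such alternatives that can be
detected at all. These sequences are described explicitly.
\end{abstract}

\section{Introduction}

Let $X_t$ be the number of events of a point process up to time $t$. The
self-correcting processes of Isham and Westcott \cite{IW} have intensity
$$
a\,\psi(Y_{t-}),\qquad Y_t=at-X_t ,
$$
where $a>0$ and the {\sl feedback function} $\psi$ exceeds $1$ far to the
right and stays below $1$ far to the left. In seismology $Y_t$ is a stress,
which builds up at rate $a$ and drops at each earthquake. The choice
$\psi\equiv1$ gives the Poisson process.

\bigskip
\noindent{\bf Example 1.} The usual model is $\psi(x)=e^{\vartheta x}$ with
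$\vartheta>0$. Other natural choices are a feedback with a dead zone,
$\psi(x)=1+\gamma\,{\rm sgn}(x)\,{\bf 1}_{\{|x|>d\}}$ with $0<\gamma<1$, or one
which rises steeply as the stress approaches a breaking strength.

\bigskip

Tests of the Poisson hypothesis in the exponential model were studied by Ogata
and Vere-Jones \cite{OV} and by Luschgy \cite{Lus}. Dachian and Kutoyants
\cite{DK} treated the feedback $\psi(\vartheta x)$ with known $a$ and known
smooth $\psi$. Their limit experiment is the Ornstein--Uhlenbeck experiment of
unit root testing. They found numerically, as Elliott, Rothenberg and Stock
\cite{ERS} had for autoregressions, that at small levels the likelihood ratio
test has almost the power of the Neyman--Pearson test. The same authors
considered nonparametric alternatives for self-exciting processes \cite{DK2}.
For self-correcting processes, Fujii and Nishiyama \cite{FN} developed
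nonparametric methods in the ergodic case, which excludes the Poisson process.

In applications neither $a$ nor $\psi$ is known. We ask how close one can then
come to the Neyman--Pearson test, assuming only that $\psi$ is nondecreasing
and $\psi(0)=1$. One might expect a loss which grows with the length of the
record. For instance, a known trend in $n$ Gaussian observations is detectable
as soon as its squared norm is large, whereas an unknown monotone trend needs a
squared norm of order $\sqrt{\ln n}$ (Wei, Wainwright and Guntuboyina
\cite{WWG}).

For self-correcting processes there is no such loss. Let $T$ be the time of
observation and $n=aT$. Suppose that the Neyman--Pearson $p$-value is of the
size $e^{-L}$. We show that not knowing the alternative costs, in the logarithm
of the $p$-value, a quantity of order
\begin{equation}\label{rho}
\rho(L,n)=L^{1/3}\,\min\bigl(\sqrt L,\ \ln n\bigr)^{2/3}\ \le\ L^{2/3}.
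\end{equation}
Theorem \ref{T1} gives an explicit test which loses no more than this. Theorem
\ref{T2} shows that, for large $L\le n^{1/3}$, every test loses this much against
some $\psi$. Theorem \ref{T3} deduces that our test detects every detectable
sequence of alternatives, with efficiency one in the sense of Bahadur
\cite{Bah}. Theorem \ref{T4} returns to the local model of \cite{DK}. There the
power of our test, which uses neither $a$ nor $\psi$, approaches the
Neyman--Pearson envelope uniformly as the level tends to zero. We know of no
earlier optimality result for this problem with unknown feedback.

The rate \eqref{rho} arises as follows. Suppose that the values of
$\sqrt n\,|\psi-1|$ met by the trajectory extend over $k$ dyadic scales. Learning
a monotone function over these scales costs $k^{2/3}L^{1/3}$. A priori $k$ may
be of order $\ln n$. The main step (Lemma \ref{L3}) is that the stress cannot
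pass through $k$ scales and come back without producing information of order
$k^2$. Hence $k$ is at most of order $\sqrt L$. The extreme case is a feedback
which acts like the drift of a two-dimensional Bessel process.

Several of our tools are borrowed. We bound a mixture by an approximation error
plus a code length, as in Barron and Cover \cite{BC}, and we use the adaptive
dyadic partitions of Birman and Solomjak \cite{BS}. Division by the maximized
null likelihood comes from universal inference \cite{WRB}, and the conversion
of $p$-values into statistics of mean at most one is described in \cite{VW}.
For independent observations, see \cite{HWR} on competing with the best
monotone likelihood ratio, and \cite{Kal,IKL} on comparison with the envelope
at vanishing levels.

\section{Mixture Likelihood Ratio Test}

The data are $X^T=\{X_t,\ 0\le t\le T\}$, with event times $t_i$. Write
$\Pb_S$ for the law of the Poisson process of intensity $S$, and $\Pb_{a,\psi}$
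for the law of the process of intensity $a\psi(Y_{t-})$.

\bigskip
{\bf Condition} ${\cal M}$. {\sl The function $\psi:\RR\to(0,\infty)$ is
nondecreasing and $\psi(0)=1$.}
\bigskip

\noindent No continuity is required. Since $Y_t\le aT$, the intensity is bounded
on $[0,T]$. The hypotheses are
\begin{align*}
\mathscr H_0&:\quad X^T\sim\Pb_S\ \text{ for some } S>0,\\
\mathscr H_1&:\quad X^T\sim\Pb_{a,\psi}\ \text{ for some $a>0$ and some
$\psi\not\equiv1$ satisfying ${\cal M}$}.
\end{align*}

For a bounded predictable process $\lambda\ge0$ put
$\LL(\lambda)=\prod_{t_i\le T}\lambda_{t_i}\exp\{-\int_0^T\lambda_t\dd t\}$. If
the true intensity is $\lambda>0$, then $\LL(\lambda')/\LL(\lambda)$ is the
likelihood ratio for the intensity $\lambda'$, and its mean is at most one
\cite{LS}.

Our benchmark is the Neyman--Pearson test of $\Pb_a$ against $\Pb_{a,\psi}$.
No test of $\mathscr H_0$ is more powerful against this alternative. Its
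statistic and its $p$-value are
$$
Z_T=\frac{\dd\Pb_{a,\psi}}{\dd\Pb_a}(X^T),\qquad
p_T^\circ=\Pb_a\{Z_T\ge z\}\big|_{z=Z_T},
$$
and we put $\Lambda_T^\circ=\ln(1/p_T^\circ)$.

We now define the test. For positive integers $k,m,N$, let $\FF(k,m,N)$ be the
set of nondecreasing step functions $f$ obtained as follows. The interval
$[-2^k,2^k)$ is cut into $N$ cells by successive halvings. On each cell $f$
takes one of the values
\begin{equation}\label{grid}
0,\qquad \pm2^{i/m},\quad i=0,\dots,km,
\end{equation}
and $f$ is continued to $\RR$ by its two extreme values. Give each such $f$ the
weight $q(f)=16^{-(N+km+1)}$, and let $\FF$ be the disjoint union of these sets.
There are at most $4^N$ partitions and $2^{N+2km+2}$ monotone sequences of
values, so $\sum_{\FF}q(f)\le1$. For $\alpha>0$ put
$$
\lambda_t^{\alpha,f}=\frac1T\left[\alpha+f\Bigl(\frac{\alpha t}{T}
-\frac{X_{t-}}{\alpha}\Bigr)\right]_+^2 .
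$$
With $\hat S=X_T/T$, the statistic and its $p$-value are
\begin{equation}\label{stat}
\bar Z_T=\frac1{\sqrt{2\pi}}\int_0^\infty e^{-(\alpha-\sqrt{X_T})^2}
\sum_{f\in\FF}q(f)\,\frac{\LL(\lambda^{\alpha,f})}{\LL(\hat S)}\dd\alpha,
\qquad p_T=\min\bigl(1,\bar Z_T^{-1}\bigr).
\end{equation}
The test of level $\varepsilon$ rejects $\mathscr H_0$ when
$p_T\le\varepsilon$.

The only restriction on the growth of $\psi$ enters through
$$
\chi_T=\Pb_{a,\psi}\Bigl\{\sup_{t\le T}\psi(Y_{t-})>n\Bigr\},\qquad n=aT .
$$
This probability vanishes if $\psi\le n$. It is at most $(n+1)e^{-\sqrt n}$ if
$\psi(x+1)\le\sqrt n\,\psi(x)$ for $x\ge0$. Indeed, to enter $\{\psi>n\}$ the
stress must then climb, without an event, a fixed unit interval on which
$\psi>\sqrt n$, and it has at most $n+1$ attempts. This covers
$\psi(x)=e^{\vartheta x}$ for $\vartheta\le\frac12\ln n$.

\begin{theorem}\label{T1}
For all $S,T,\varepsilon>0$ we have $\Pb_S\{p_T\le\varepsilon\}\le\varepsilon$.
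Further, for every $\delta\in(0,1)$ there is a constant $C_\delta$, depending
on $\delta$ only, such that
\begin{equation}\label{main}
\Pb_{a,\psi}\left\{\ln\frac{p_T}{p_T^\circ}>C_\delta\,\rho(L,n)
\Bigl(1+\frac{\Lambda_T^\circ}{L}\Bigr)\right\}\le\delta+\chi_T
\end{equation}
for all $a,T$ with $n=aT\ge3$, all $L\ge1$ and all $\psi$ satisfying Condition
${\cal M}$.
\end{theorem}

\Proof Put $x=X_T$ and $s=ST$. Then
$$
\ln\frac{\LL(\hat S)}{\LL(S)}=x\ln\frac xs-x+s\ge(\sqrt x-\sqrt s)^2,
$$
and $(\alpha-\sqrt x)^2+(\sqrt x-\sqrt s)^2\ge(\alpha-\sqrt s)^2/2$. So
$\bar Z_T$ is at most the mixture of the ratios $\LL(\lambda^{\alpha,f})/\LL(S)$
with weights $q(f)$ and with the ${\cal N}(\sqrt s,1)$ density in $\alpha>0$.
Thus $\Ex_S\bar Z_T\le1$, and Markov's inequality gives the first assertion.

Neither $p$-value depends on the unit of time. From now on we take $a=1$, so
that $n=T$, and write $\Pb,\Ex$ for the law $\Pb_{1,\psi}$ and its expectation.
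The letters $C,c$ denote positive absolute constants. Put
$$
g=\psi-1,\quad r=\sqrt\psi-1,\quad H_t=\int_0^tr(Y_s)^2\dd s,\quad
R_T=\sqrt T\sup_{t\le T}|r(Y_{t-})| .
$$
Here $H_T$ measures the information in the trajectory, and $\log_2R_T$ is the
number of scales it has met. Lemmas \ref{L1}--\ref{L3} bound the second
quantity by the first. Lemmas \ref{L4} and \ref{L5} bound $\ln(Z_T/\bar Z_T)$
in terms of both.

\bigskip

Construct $X$ and a unit Poisson process $X^0$ by thinning the same planar
Poisson measure, and let $B_t=t-X^0_t$. While $Y\ge0$, every jump of $B$ is a
jump of $Y$. While $Y\le0$, every jump of $Y$ is a jump of $B$. Hence
$|Y_t|\le1+2\sup_{s\le t}|B_s|$, and by Doob's inequality
\begin{equation}\label{mom}
\Ex\sup_{s\le t}Y_s^2\le C(1+t).
\end{equation}
By the gambler's ruin estimate, $B$ fails to travel a distance $d$ in a given
direction within time $\Delta$ with probability at most $C(1+d)/\sqrt\Delta$.
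By the coupling, starting from any stopping time at which $|Y|\ge d$,
\begin{equation}\label{ruin}
\Pb\{Y\text{ does not travel $d$ towards $0$ within time }\Delta\}\le
C(1+d)/\sqrt\Delta .
\end{equation}
A positive stress returns to zero by first falling into $[-1,0]$ and then
climbing. So \eqref{mom} and \eqref{ruin} give
\begin{equation}\label{ret}
\Pb\{Y\text{ has no zero in }(s,s+\Delta]\}\le C\sqrt{(1+s)/\Delta}.
\end{equation}
In particular, the zeros of the Markov process $Y$ cut its trajectory into
independent, identically distributed {\sl cycles} of finite length.

\begin{lemma}\label{L1}
Let $\sigma$ be the first entrance time of $Y$ into an open half-line. Then for
$1\le\Delta<T$,
$$
\Pb\{T-\Delta\le\sigma\le T\}\le C\,\bigl(\ln(T/\Delta)\bigr)^{-1/2}.
$$
\end{lemma}

\Proof Denote the probability by $P$ and put $l=\ln(T/\Delta)$. We may assume
that $l$ is large and $P>l^{-1/2}$. Let $\Gamma$ be the starting time of the
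first cycle that enters the half-line, and put $Q=\Pb\{\Gamma\le\Delta\}$. The
Markov property at the first zero in an interval of length $\Delta$ shows that
$\Gamma$ falls in that interval with probability at most $Q$. Since
$\sigma-\Gamma$ is independent of $\Gamma$, we get $P\le Q$.

Put $s_j=\Delta l^{2j}$. By \eqref{ret}, there is a zero in
$(s_j,s_{j+1}-\Delta]$ except with probability $C/l$. Restarting at the first
zero after $s_j$ gives
$$
\Pb\{\Gamma>s_{j+1}\}\le(1-Q)\,\Pb\{\Gamma>s_j\}+C/l,\qquad
\Pb\{\sigma>s_{j+1}\}\le\Pb\{\Gamma>s_j\}+C/l .
$$
For $j=\lfloor l^{3/4}\rfloor$ we have $s_{j+1}<T-\Delta$. Therefore
$P\le e^{-Qj}+C/(Ql)$, which is at most $Cl^{-1/2}$ because $Q>l^{-1/2}$. \End

Next we count level crossings (see \cite{BL} for such formulas in the
stationary case). For finite stopping times $\sigma\le\tau$ put
$$
\mu(x)=\Ex\,\#\{t\in(\sigma,\tau]:Y_{t-}=x\},\qquad
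J(x)=\int_x^{x+1}\psi\mu .
$$
As $Y$ rises at unit speed, $\mu$ is the density of the expected occupation
measure. Hence $J(x)$ is the expected number of jumps across $x$. For each
fixed $x$, almost surely no event occurs at the times $x+\mathbb Z$.
Upcrossings and downcrossings alternate, so for every $x$
\begin{equation}\label{cross}
\mu(x)-J(x)=\Pb\{Y_\tau\ge x\}-\Pb\{Y_\sigma\ge x\}.
\end{equation}
We shall also use the local averages
$$
\bar\mu(x)=\int_x^{x+1}\mu,\qquad V(x)=\int_x^{x+1}(x+1-z)\,\mu(z)\dd z,
$$
which satisfy
\begin{equation}\label{V}
V'=\bar\mu-\mu\ \text{ a.e.},\qquad
V(x)\le\bar\mu(x)\le2V(x)+2V(x+\tfrac12).
\end{equation}
In the rest of this section, unless stated otherwise, $\mu,J,V$ refer to
$$
\sigma=0,\qquad \tau=\min\bigl(T,\ \inf\{t:H_t>L\}\bigr)
$$
for a given $L\ge1$. Thus $\int r^2\mu\le L$, and $\tau=T$ on $\{H_T\le L\}$.
Put $w=\mu$ on $(0,\infty)$ and $w=J$ on $(-\infty,0]$. By \eqref{cross},
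$w\ge\mu$.

\begin{lemma}\label{L2}
We have $w(y)\le5w(x)$ if $0<x<y$ or $y<x\le0$. Moreover
$$
\sup w\le CL\sqrt T,\qquad \int w\le CT,\qquad \int r^2w\le3L .
$$
\end{lemma}

\Proof For $x>0$, identity \eqref{cross} reads $\mu=\nu+\bar\mu$, where
$$
\nu(x)=\Pb\{Y_\tau\ge x\}+\int_x^{x+1}g\mu\ge0 .
$$
So $V(x)=\int_x^\infty\nu$ is nonincreasing, $\bar\mu\le4V$, and
$\int_{x+1}^\infty g\mu\le V(x)$. For $y>x$ it follows that
$\nu(y)\le\nu(x)+V(x)$ and $\mu(y)\le\nu(x)+5V(x)\le5\mu(x)$. Also
$$
\mu(x)\le\nu(x)+4V(x)\le1+4\,\Ex|Y_\tau|+5\int|g|\mu\le CL\sqrt T,
$$
by \eqref{mom} and because $\int|g|\mu\le\int(r^2+2|r|)\mu\le L+2\sqrt{LT}$.

Now let $x\le0$. On the negative half-line $\psi\mu\le\mu\le J$. For
$y\in[x-1,x]$ this gives $J(y)\le J(x)+\int_y^xJ$, whence $J(y)\le eJ(x)$ by
Gronwall's lemma. For $y<x-1$ we have $J(y)\le\int_y^{y+1}J$. So the continuous
function $J$ cannot reach a value above $eJ(x)$ to the left of $x$: the
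rightmost point where it took that value would violate this inequality. Since
$J(0)=J(0+)\le\sup_{x>0}\mu(x)$, the bound on $\sup w$ follows too.

Finally, for $x\le0$ we have $w(x)=\mu(x)+\Pb\{Y_\tau<x\}$. This gives
$\int w\le T+\Ex|Y_\tau|$. Moreover
$$
\Pb\{Y_\tau<x\}\le\Pb\{x-1\le Y_\tau<x\}+J(x-1),\qquad
J(x-1)\le\int_{x-1}^x\mu .
$$
On the negative half-line $r^2$ is nonincreasing and at most $1$. Hence
$\int r^2w\le2\int r^2\mu+1\le3L$. \End

\begin{lemma}\label{L3}
For all $k,L\ge1$,
$$
\Pb\{2^k<R_T\le T,\ H_T\le L\}\le C\Bigl(\frac L{k^2}+\frac1{\sqrt k}\Bigr).
$$
\end{lemma}

\Proof The event is empty unless $2^k<T$. Replacing $k$ by $k/4$, we may assume
$16^k\le T$ and drop the condition $R_T\le T$. We may also assume that $k$ is
large and $L\le k^2$. Put
$$
\gamma=2^k/\sqrt T,\qquad b=L/\gamma,\qquad D=2^{-k/2}\sqrt T,\qquad
\Delta=2^{-k/2}T .
$$
Note that $\gamma^2\sqrt T\le1$ and $b,D,\Delta\ge1$. Let
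$x^+=\inf\{r>\gamma\}\ge0$ and $x^-=\sup\{r<-\gamma\}\le0$.

\medskip
{\sl Reduction to a round trip.} If $R_T>2^k$, then almost surely $Y$ enters
$(x^+,\infty)$ or $(-\infty,x^-)$ by time $T$. Fix one of these half-lines,
assumed nonempty, and call its endpoint $x^*$. Let $I=[y_1,y_2]$ be the interval
which extends from $x^*$ towards $0$ and has length $\min(D,|x^*|)$. By Lemma
\ref{L1}, the first entrance takes place during $[T-\Delta,T]$ with probability
at most $C/\sqrt k$. By \eqref{ruin}, $Y$ fails to reach or pass the other end
of $I$ within time $\Delta$ after the entrance with probability at most
$C2^{-k/4}$.

It remains to bound the probability $P$ that $H_T\le L$ and that by time $T$
the stress has entered the half-line and has then reached or passed the other
end of $I$. We may assume $P\ge1/k$.

\medskip
{\sl Regularity of $V$.} Let $O$ be the complement of $[x^-,x^+]$. On $O$ we
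have $|r|>\gamma$, so
\begin{equation}\label{out}
\int_O\mu\le b/\gamma,\qquad \int_O|g|\mu\le3b .
\end{equation}
On $(x^-,x^+)$ we have $|g|\le3|r|\le3\gamma$, so
$|g|\mu\le C\gamma L\sqrt T\le Cb$ there by Lemma \ref{L2}. Therefore $\mu$, $J$
and $\bar\mu$ differ from each other by at most $Cb$, and
\begin{equation}\label{der}
|V'(x)|\le1+\int_x^{x+1}|g|\mu\le Cb .
\end{equation}
Put $U=V+b$. From \eqref{V} and \eqref{der},
\begin{equation}\label{loc}
\mu(y),\ \bar\mu(y),\ J(y)\le C\,U(x)\qquad\text{for }|x-y|\le1 .
\end{equation}
Suppose $x^*=x^+$. By \eqref{out}, $V\le b$ at some point of
$[x^+,x^++1/\gamma]$. Integrating the first inequality of \eqref{der} and using
\eqref{out} again gives $V(x^+)\le5b$. If $x^*=x^-$, the same argument gives
$V(x^--1)\le5b$. In both cases
\begin{equation}\label{end}
U(x^*)\le Cb .
\end{equation}

{\sl A resistance bound.} We claim that
\begin{equation}\label{res}
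\int_I\frac{\dd x}{U(x)}\le\frac CP .
\end{equation}
This plays the part of the commute time identity for reversible chains, although
$Y$ is not reversible. Consider two consecutive legs of the trajectory, both
cut off at $\tau$. The first runs from time $0$ until $Y$ reaches or passes
$x^*$. The second runs from then until $Y$ reaches or passes the other end of
$I$. One leg is directed upwards and the other downwards. Denote their crossing
functions by $\mu_1,J_1$ and $\mu_2,J_2$ respectively. By \eqref{cross},
$$
\mu_1\ge J_1+P,\qquad J_2\ge\mu_2+P\qquad\text{on }(y_1,y_2).
$$
Hence, on this interval,
$$
\frac{J_2}{J_1+J_2}-\frac{\mu_2}{\mu_1+\mu_2}
=\frac{J_2\mu_1-J_1\mu_2}{(J_1+J_2)(\mu_1+\mu_2)}\ge\frac P{J_1+J_2}\ge\frac PJ .
$$
Put $s=\mu_2/(\mu_1+\mu_2)\in[0,1]$, with $0/0=0$. The first fraction on the
left, evaluated at $x$, is a weighted average of $s$ over $(x,x+1)$. So for
each $x\in(y_1,y_2)$ there is $x'\in(x,x+1)$ with $s(x')\ge s(x)+P/J(x)$.

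Start within distance $1$ of $y_1$ and iterate. As $J$ is bounded, the sequence
leaves $(y_1,y_2)$ after finitely many steps. Its points $x_i$ in this interval
satisfy $\sum P/J(x_i)\le1$, and the intervals $[x_i-1,x_i+1]$ cover $I$. Now
\eqref{loc} gives \eqref{res}.

\medskip
{\sl Conclusion.} First we show that
\begin{equation}\label{big}
\max_IU\ge c\,P^{3/2}D .
\end{equation}
If $I$ has length $D$, this follows from \eqref{res}. Otherwise $0\in I$, and
$\sup\mu\le CU(0)$ by Lemma \ref{L2} and \eqref{loc}. We have
$\int\mu=\Ex\tau\ge PT$, while $\int x^2\mu(x)\dd x\le CT^2$ by \eqref{mom}. So
$\mu$ puts mass at least $PT/2$ on $\{|x|\le C\sqrt{T/P}\}$. Thus
$\sup\mu\ge cP^{3/2}\sqrt T$, and \eqref{big} holds again.

For $x\in[y_1,y_2-1]$, the Cauchy--Schwarz inequality and \eqref{loc} give
$$
\Bigl(\int_x^{x+1}|g|\mu\Bigr)^2\le C\,U(x)\int_x^{x+1}r^2\mu .
$$
On the rest of $I$, which has length at most $1$, we use $|U'|\le CU$. By
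\eqref{der}, the Cauchy--Schwarz inequality once more, and \eqref{res},
$$
\int_I\frac{|U'|}U\le C+\int_I\frac1U+C\Bigl(L\int_I\frac1U\Bigr)^{1/2}
\le\frac CP+C\sqrt{\frac LP}.
$$
By \eqref{end} and \eqref{big}, the left side is at least
$\ln(cP^{3/2}2^{k/2}/L)$. This is at least $k/4$ for large $k$, since $P\ge1/k$
and $L\le k^2$. Hence $P\le C(1/k+L/k^2)$. \End

The next lemma is deterministic.

\begin{lemma}\label{L4}
Let $k\ge2$ be an integer and $k\le L\le4^k$. Let $h$ be nondecreasing on
$[-2^k,2^k]$, with $h(0)=0$ and $|h|\le2^k$. Let $v\ge0$ be nondecreasing on
$[-2^k,0)$ and nonincreasing on $(0,2^k]$, with
$$
v\le L,\qquad\int v\le1,\qquad\int h^2v\le L,
$$
all integrals being over $[-2^k,2^k]$. Then some $f\in\FF$ satisfies $f\ge h$
on this interval and
$$
\int(f-h)^2v+\ln\frac1{q(f)}\le C\bigl(k^{2/3}L^{1/3}+k\ln L\bigr).
$$
\end{lemma}

\Proof Replace $v$ by $\max(v,8^{-k})$ and put $\hat h=\max(|h|,1)$. Then
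$\int v\le2$ and $\int\hat h^2v\le3L$. We cut the interval at $0$ and describe
the partition of the right half, with $v(0)=v(0+)$. The left half is symmetric.

Call a dyadic subinterval $[x,y]$ {\sl heavy} if
$$
(y-x)\,v(x)\,\bigl(h(y)-h(x)\bigr)^2>1 .
$$
The parent of a heavy interval is heavy, and very short intervals are not
heavy. We halve every heavy interval. The number $N$ of cells is then $2$ plus
the number of heavy intervals in the two halves, and we proceed to count these.

The function $\Phi=\log_2(\hat h^2/v)$ is nondecreasing, with total increase at
most $7k$. The level sets of $\lfloor\Phi\rfloor$ form at most $7k+2$ {\sl
blocks}. On each block, $\hat h^2$ and $v$ vary by a factor of at most $2$.

Take a block $A$ and put $L_A=\int_A\hat h^2v$ and $h_A=\inf_A\hat h$. Across a
heavy subinterval of $A$ of length $\theta|A|$, the function $h$ increases by at
least $h_A/\sqrt{2\theta L_A}$. Across $A$ it increases by at most
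$\sqrt2\,h_A$. So there are at most $\min(1/\theta,2\sqrt{\theta L_A})$ such
subintervals. The possible $\theta$ form a geometric progression, and the sum
over them is at most $CL_A^{1/3}$. By H\"older's inequality, at most
$Ck^{2/3}L^{1/3}$ heavy intervals lie within blocks.

For the others, define the {\sl height} of a heavy interval $[x,y]$ as the
largest $s$ such that it contains a heavy interval of length $2^{-s}(y-x)$.
Heavy intervals of equal height do not overlap. So at most $7k+1$ of each height
are not contained in a block. Moreover
$$
2^s<(y-x)\,v(x)\,\hat h(y)^2
=2^{\Phi(y)-\Phi(x)}(y-x)\,v(y)\,\hat h(x)^2\le3L\,2^{\Phi(y)-\Phi(x)} .
$$
Hence, for $j\ge1$, at most $\lfloor7k/j\rfloor$ intervals have height
$\lceil\log_23L\rceil+j$. Summing over heights gives at most $Ck\ln L$
intervals. Thus $N\le C(k^{2/3}L^{1/3}+k\ln L)$.

Take $m=\lceil(L/k)^{1/3}\rceil$. On a cell $[x,y)$ of either half, let $f$ be
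the smallest value in \eqref{grid} which is at least $h(y)$. Rounding a number
$z$ in this way changes it by at most $1+|z|/m$. No cell is heavy, so
$\int(f-h)^2v\le C(N+1+L/m^2)$. Finally $\ln(1/q(f))\le C(N+km)$. \End

\begin{lemma}\label{L5}
For an integer $k\ge2$ and $L\ge1$ let
$$
\Omega(k,L)=\Bigl\{H_T\le L,\ R_T\le2^k,\ \sup_{t\le T}|Y_t|<2^k\sqrt T\Bigr\}.
$$
Then
$$
\Ex\Bigl[\ln^+\frac{Z_T}{\bar Z_T};\ \Omega(k,L)\Bigr]\le
C\bigl(k^{2/3}L^{1/3}+k\ln(k+L)\bigr).
$$
\end{lemma}

\Proof We may assume $k\le L\le4^k$, because the event increases with $L$ and
$H_T\le R_T^2$. Let $h(\xi)$ be the function $\sqrt T\,r(\sqrt T\xi)$ truncated at
$\pm2^k$. For $\xi\ne0$ let $v(\xi)=T^{-1/2}\sup_{s\ge1}w(s\sqrt T\xi)$. By
Lemma \ref{L2}, $h$ and $v/C$ satisfy the assumptions of Lemma \ref{L4}. Let $f$
be the function it provides.

Put $\omega=32^{-k}$, $\xi_t=Y_{t-}/\sqrt T$ and $\lambda_t=\psi(Y_{t-})$, and
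take $\alpha\in[\sqrt T,\sqrt T+\omega]$. Call a time $t$ {\sl good} if
$t\le\tau$, $|\xi_t|<2^k$ and $\sqrt T|r(Y_{t-})|\le2^k$. On $\Omega(k,L)$ all
times up to $T$ are good. At a good time,
$$
0\le\frac{\alpha t}T-\frac{X_{t-}}\alpha-\xi_t\le
\omega\Bigl(1+\frac{X_{t-}}T\Bigr)\le\omega',\qquad\omega'=2\cdot16^{-k}.
$$
Since $f$ is monotone and $f\ge h$, it follows that
$$
0\le\sqrt{T\lambda_t^{\alpha,f}}-\sqrt{T\lambda_t}\le
\omega+f(\xi_t+\omega')-h(\xi_t).
$$
Let $\tilde\lambda$ equal $\lambda^{\alpha,f}$ at good times and $\lambda$ at
other times. This process is predictable and $\tilde\lambda\ge\lambda$. For
$D_\alpha=\ln(\LL(\lambda)/\LL(\tilde\lambda))$ we get
\begin{align*}
\Ex D_\alpha&=\Ex\int_0^T\Bigl(\lambda\ln\frac\lambda{\tilde\lambda}-\lambda
+\tilde\lambda\Bigr)\dd t
\le4\,\Ex\int_0^T\bigl(\sqrt{\tilde\lambda}-\sqrt\lambda\bigr)^2\dd t\\
&\le4\int_{-2^k}^{2^k}\bigl(\omega+f(\xi+\omega')-h(\xi)\bigr)^2v(\xi)\dd\xi
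\le C+C\int_{-2^k}^{2^k}(f-h)^2v .
\end{align*}
The last step uses $v\le C4^k$ and
$\int(f(\xi+\omega')-f(\xi))^2\dd\xi\le4^{k+1}\omega'$. Since
$\Ex e^{-D_\alpha}\le1$, we also have $\Ex D_\alpha^+\le1+\Ex D_\alpha$.

In \eqref{stat}, keep only this $f$ and these $\alpha$. We have
$(\alpha-\sqrt{X_T})^2\le2+2Y_T^2/T$ and $\ln(\LL(\hat S)/\LL(1))\le Y_T^2/T$.
By Jensen's inequality, on $\Omega(k,L)$,
$$
\ln\frac{Z_T}{\bar Z_T}\le\ln\frac{\sqrt{2\pi}}{\omega\,q(f)}+2+\frac{3Y_T^2}T
+\frac1\omega\int_{\sqrt T}^{\sqrt T+\omega}D_\alpha^+\dd\alpha .
$$
Take expectations, and apply \eqref{mom} and Lemma \ref{L4}. \End

We can now prove \eqref{main}. Write $\rho=\rho(L,T)$. For $A\ge4$ and
$j\ge0$ put
$$
L_j=2^jL,\qquad k_j=\bigl\lceil A\,2^{2j/3}\min(\sqrt L,\ln T)\bigr\rceil .
$$
By Lemma \ref{L3}, the event $\{2^{k_j}<R_T\le T,\ H_T\le L_j\}$ has
probability at most $CA^{-1/2}2^{-j/3}$. (It is empty if the minimum equals
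$\ln T$.) The bound of Lemma \ref{L5} for $(k_j,L_j)$ is at most
$CA^2\rho\,2^{7j/9}$. So the event
$\Omega(k_j,L_j)\cap\{\ln(Z_T/\bar Z_T)>A^3\rho\,2^j\}$ has probability at most
$CA^{-1}2^{-2j/9}$. Further, $\Pb\{R_T>T\}\le\chi_T$, and
$\Pb\{\sup_{t\le T}|Y_t|\ge2^{k_0}\sqrt T\}\le C4^{-A}$ by \eqref{mom}.

Exclude all these events and take the least $j$ with $H_T\le L_j$. Then
$\Omega(k_j,L_j)$ occurs and $2^j\le1+2H_T/L$. Therefore
\begin{equation}\label{reg}
\Pb\Bigl\{\ln\frac{Z_T}{\bar Z_T}>A^3\rho\Bigl(1+\frac{2H_T}L\Bigr)\Bigr\}
\le CA^{-1/2}+\chi_T .
\end{equation}

It remains to pass from $Z_T$ and $H_T$ to $\Lambda_T^\circ$. By Markov's
inequality $\ln Z_T\le\Lambda_T^\circ$. The function
$$
G(p)=\frac2{p\,(2+\ln(1/p))^2}
$$
decreases on $(0,1]$ and has integral $1$. So $\Ex_1G(p)\le1$ for every
$p$-value $p$ valid under $\Pb_1$, and in particular
$\Ex[G(p_T^\circ)/Z_T]\le1$. Also
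$Z_T^{-1/2}e^{H_T/2}=\LL(\sqrt\lambda)/\LL(\lambda)$ has mean at most one. Thus,
for any $s>0$, with probability at least $1-2e^{-s}$,
\begin{equation}\label{cal}
H_T\le\ln Z_T+2s,\qquad
\Lambda_T^\circ\le\ln Z_T+2\ln(2+\Lambda_T^\circ)+s .
\end{equation}
Finally, $\ln(2+\Lambda_T^\circ)\le\ln(2+L)+\Lambda_T^\circ/L\le
C\rho\,(1+\Lambda_T^\circ/L)$ and
$\ln(p_T/p_T^\circ)\le\Lambda_T^\circ-\ln\bar Z_T$. Taking $A$ and $s$ large in
\eqref{reg} and \eqref{cal}, depending only on $\delta$, we obtain
\eqref{main}. Theorem \ref{T1} is proved. \End

\section{Lower Bound for Arbitrary Tests}

By Theorem \ref{T1}, on the event $\{\Lambda_T^\circ\le L\}$ our test loses at
most a constant times $\rho(L,n)$, with high probability. No test does better,
even if the intensity is known and the feedback is bounded.

\begin{theorem}\label{T2}
For every $\delta\in(0,1)$ there are $c_\delta>0$ and $L_\delta$ with the
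following property. Let $L_\delta\le L\le n^{1/3}$, and let $p=p(X^T)\in(0,1]$
be any statistic with $\Pb_a\{p\le\varepsilon\}\le\varepsilon$ for all
$\varepsilon$. Then there is a function $\psi$ satisfying Condition ${\cal M}$,
with $1\le\psi\le2$, such that
$$
\Pb_{a,\psi}\Bigl\{\Lambda_T^\circ\le L,\quad
\ln\frac p{p_T^\circ}\ge c_\delta\,\rho(L,n)\Bigr\}\ge1-\delta .
$$
\end{theorem}

\Proof Again $a=1$. We write $\asymp$ for two-sided bounds with absolute
constants.

\medskip
{\sl The alternatives.} Let $K,m$ be positive integers and $N\ge1$, all to be
chosen later. Put
$$
M=Km,\qquad z_i=\frac{\sqrt T}N\,e^{-i/m},\qquad
I_i=(z_0-z_{i-1},\ z_0-z_i],
$$
and suppose $z_M\ge1$. Note that $|I_i|\asymp z_i/m$. For $\theta\in\{0,1\}^M$
define $\kappa=\kappa_\theta$ as follows. On $I_i$, $1\le i\le M$, it equals
$1/(z_0-x)$ if $\theta_i=1$, and equals the mean of this function over $I_i$ if
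$\theta_i=0$. It is $0$ for $x\le0$ and $1/z_M$ for $x>z_0-z_M$. Then $\kappa$
is nondecreasing, with values in $[0,1]$. Put
$$
\psi=\frac\kappa{1-e^{-\kappa}}\quad(\psi=1\text{ where }\kappa=0),\qquad
\varphi(x)=\exp\int_0^x\kappa .
$$
The derivative of $\psi$ with respect to $\kappa$ lies in $[\frac12,1]$, so
$\psi$ satisfies ${\cal M}$ and $1\le\psi\le1+\kappa\le2$. For every $\theta$ we
have $\varphi\asymp z_0/z_i$ on $I_i$. Write $\Pb_\theta$ and $Z_\theta$ for the
corresponding law and likelihood ratio.

Let $\varphi_1(x)=\varphi(x+1)\asymp\varphi(x)$. Since $\kappa$ is monotone,
$\varphi(x-s)\ge e^{-s\kappa(x)}\varphi(x)$ and
$\varphi_1(x-s)\le e^{-s\kappa(x)}\varphi_1(x)$ for $0\le s\le1$. Hence
\begin{equation}\label{sub}
\psi(x)\int_{x-1}^x\varphi\ge\varphi(x),\qquad
\psi(x)\int_{x-1}^x\varphi_1\le\varphi_1(x).
\end{equation}

{\sl One cycle.} Let $\mu$ and $V$ now refer to one cycle. Given that a level
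$x>0$ is reached during the cycle, the number of visits to it is geometric. Its
mean is locally bounded in $x$, because $\psi\ge1$. By \eqref{cross},
$\mu(x)=\int_x^{x+1}\psi\mu$, and $\mu(0)=1$. So by \eqref{V}, on $[0,\infty)$
the function $V$ is nonincreasing and $V\le\mu\le8V$. For $\phi=\varphi$ or
$\phi=\varphi_1$, and $x\ge0$, put
$$
W_\phi(x)=\int_x^{x+1}\psi(y)\mu(y)\int_{y-1}^x\phi(z)\dd z\dd y
\ \asymp\ \varphi(x)V(x).
$$
Differentiation gives
$W_\phi'(x)=\mu(x)\,[\phi(x)-\psi(x)\int_{x-1}^x\phi]$. By \eqref{sub},
$W_\varphi$ is nonincreasing and $W_{\varphi_1}$ is nondecreasing. Therefore
\begin{equation}\label{inv}
\mu(x)\asymp1/\varphi(x),\qquad x\ge0 .
\end{equation}

Let $Q(x)$ be the probability that the cycle reaches $x\in(0,z_0-z_M]$. Put
$F(x)=\int_0^x\varphi_1$, so that $F(x)\le CKz_0$ for these $x$. By
\eqref{sub}, $F(Y_t)$ is a submartingale. The cycle reaches $1$ with probability
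at least $e^{-2}$. For $x>1$, start from $1$ and apply optional stopping at the
exit from $[0,x)$. This gives $Q(x)\ge e^{-2}F(1)/F(x)$. Thus in all cases
$Q(x)\ge c/(Kz_0)$. The number of visits to $x$ in a cycle has second moment at
most $2\mu(x)^2/Q(x)$.

\medskip
{\sl The Neyman--Pearson $p$-value.} With probability at least $1-e^{-1/2}$ a
cycle has an event before time $1/2$, after which $Y\le-1/2$. On the negative
half-line $Y$ moves like $B$. The time $B$ needs to climb $1/2$ exceeds $T$ with
probability at least $c/\sqrt T$, by the Borel--Tanner formula. So the expected
number of cycles begun by time $T$ is at most $C\sqrt T$. Since
$\psi\ln\psi-\psi+1\le\kappa^2$, Wald's identity and \eqref{inv} give
$$
\Ex_\theta\ln Z_\theta\le C\sqrt T\int_0^\infty\kappa^2\mu\le
C\sqrt T\,K/z_0=CNK .
$$
Also $\Ex_\theta\ln^-Z_\theta\le1$. By \eqref{cal}, there is
$C_0=C_0(\delta)\ge1$ such that, for all $\theta$,
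\begin{equation}\label{or}
\Pb_\theta\{\Lambda_T^\circ>C_0NK\}\le\delta/2 .
\end{equation}

{\sl Estimation of $\theta$.} Put $\eta=\delta/100$. By \eqref{ret}, the length
of a cycle, truncated at $T$, has mean at most $C\sqrt T$. So for a small
$c_1=c_1(\delta)$ and large $T$, the first $\nu=\lceil c_1\sqrt T\rceil$ cycles
end before $T$ with probability at least $1-\eta$. By Chebyshev's inequality,
they visit $x\in I_i$ fewer than $\nu\mu(x)/2$ times with probability at most
$8/(\nu Q(x))\le CK/(c_1N)$. Assume
\begin{equation}\label{N}
N\ge C_1\max(K,m^3)
\end{equation}
with $C_1=C_1(\delta)$ large. Then each $x\in I_i$ is visited at least
$c\,c_1Nz_i$ times before $T$, with probability at least $1-2\eta$.

Let $\theta'$ differ from $\theta$ in coordinate $i$ only. On $I_i$ the
derivative of $1/(z_0-x)$ is at least $c/z_i^2$. Hence
$|\sqrt{\psi_\theta}-\sqrt{\psi_{\theta'}}|\ge c/(mz_i)$ on a subset of $I_i$ of
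measure $|I_i|/2$. By Fubini's theorem and Markov's inequality, with probability
at least $1-4\eta$ half of this subset receives the above number of visits. In
that case
$$
H^{(i)}=\int_0^T\bigl(\sqrt{\psi_\theta}-\sqrt{\psi_{\theta'}}\bigr)^2(Y_t)\dd t
\ge c\,\frac{z_i}m\cdot\frac{c_1Nz_i}{(mz_i)^2}=c\,c_1\frac N{m^3}.
$$
The likelihood is a product of factors, each depending on at most one coordinate
of $\theta$. So a maximum likelihood estimator $\hat\theta$ can err in
coordinate $i$ only if $Z_{\theta'}\ge Z_\theta$. The variable
$(Z_{\theta'}/Z_\theta)^{1/2}e^{H^{(i)}/2}$ is the likelihood ratio for the
feedback $\sqrt{\psi_\theta\psi_{\theta'}}$, so its mean under $\Pb_\theta$ is at
most one. Thus $\Pb_\theta\{\hat\theta_i\ne\theta_i\}\le5\eta$ if $C_1$ is large
enough. The Hamming distance therefore satisfies
\begin{equation}\label{ham}
\Pb_\theta\{|\hat\theta-\theta|>M/4\}\le\delta/5 .
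\end{equation}

{\sl Conclusion.} By Hoeffding's inequality, a Hamming ball of radius $M/4$ has
at most $2^Me^{-M/8}$ points. Changing measure to $\Pb_1$, we get
$$
2^{-M}\sum_\theta\Pb_\theta\bigl\{|\hat\theta-\theta|\le M/4,\
Z_\theta\le e^{M/16}G(p)\bigr\}\le e^{-M/16}\,\Ex_1G(p)\le e^{-M/16}.
$$
Combine this with \eqref{or}, \eqref{ham} and $\ln Z_\theta\le\Lambda_T^\circ$.
For large $M$ there is a $\theta$ such that, with $\Pb_\theta$-probability at
least $1-\delta$,
\begin{equation}\label{fin}
\Lambda_T^\circ\le C_0NK,\qquad \ln G(p)\le\Lambda_T^\circ-M/16 .
\end{equation}
Now put $c_2=\min\bigl(1/6,(C_0C_1)^{-1/2}\bigr)$ and choose
$$
K=\bigl\lfloor c_2\min(\sqrt L,\ln T)\bigr\rfloor,\qquad N=\frac L{C_0K},\qquad
m=\bigl\lfloor(N/C_1)^{1/3}\bigr\rfloor .
$$
For $L_\delta\le L\le T^{1/3}$ with $L_\delta$ large, we have $K,m\ge1$,
condition \eqref{N} holds, and $z_M\ge T^{1/2-1/6-1/3}=1$. Moreover $M$ is at
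least $\rho(L,T)$ times a positive constant depending on $\delta$. On the event
\eqref{fin} we have $\Lambda_T^\circ\le L$ and $\ln(1/p)\le2L$. Hence
$\ln(p/p_T^\circ)\ge M/16-2\ln(2+2L)\ge M/32$. \End

\section{Comparison with the Neyman--Pearson Test}

Let $\beta_T(\varepsilon)=\Pb_{a,\psi}\{p_T\le\varepsilon\}$ be the power of our
test, and let $\beta_T^\circ(\varepsilon)$ be that of the Neyman--Pearson test of
level $\varepsilon$. For every $z>0$,
\begin{equation}\label{env}
\beta_T^\circ(\varepsilon)\le\Pb_{a,\psi}\{Z_T>z\}+\varepsilon z .
\end{equation}
Take $z=\delta/\varepsilon$ and $L=\ln(1/\varepsilon)\ge1$. On $\{Z_T>z\}$ we
have $\Lambda_T^\circ\ge L-\ln(1/\delta)$. So Theorem \ref{T1} gives, with
$C_\delta'=2C_\delta+\ln(1/\delta)$,
\begin{equation}\label{pow}
\beta_T\bigl(\varepsilon\,e^{C'_\delta\rho(L,n)}\bigr)\ge
\beta_T^\circ(\varepsilon)-2\delta-\chi_T .
\end{equation}
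(If $C_\delta\rho>L$, the left side equals $1$.) Thus, up to $2\delta+\chi_T$,
one test of level $\varepsilon^{1-o(1)}$ reaches the envelope of level
$\varepsilon$ simultaneously for all monotone feedbacks.

We next identify the alternatives which can be detected.

\begin{theorem}\label{T3}
Let $a=a_T$ and $\psi=\psi_T$ depend on $T$. Assume Condition ${\cal M}$,
$n\to\infty$ and $\chi_T\to0$. The following statements are equivalent.
\begin{enumerate}
\item[{\rm(i)}] Some tests of $\Pb_a$ against $\Pb_{a,\psi}$ have both error
probabilities tending to zero.
\item[{\rm(ii)}] $p_T\to0$ in $\Pb_{a,\psi}$-probability.
\item[{\rm(iii)}] $\sqrt n\,\bigl[\psi(x\sqrt n)-\psi(-x\sqrt n)\bigr]\to\infty$
for every $x>0$.
\end{enumerate}
If they hold, then $\ln p_T/\ln p_T^\circ\to1$ in $\Pb_{a,\psi}$-probability.
\end{theorem}

\Proof Take $a=1$. Statement (i) is equivalent to $Z_T\to\infty$ in
$\Pb$-probability, and also to $Z_T\to0$ in $\Pb_1$-probability.

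If (i) holds, then $\Lambda_T^\circ\to\infty$. By \eqref{main} with fixed $L$,
with probability at least $1-\delta-o(1)$,
$$
\ln(1/p_T)\ge(1-C_\delta L^{-1/3})\,\Lambda_T^\circ-C_\delta L^{2/3}.
$$
On the other hand, $\Ex[\bar Z_T/Z_T]\le1$ implies
$\ln(1/p_T)\le\Lambda_T^\circ+O_{\Pb}(1)$. As $L$ and $\delta$ are arbitrary, the
ratio of logarithms tends to $1$, and (ii) holds. Conversely, (ii) gives (i) on
letting the level of our test tend to zero slowly.

Assume (iii). Then $T\max\{r(x\sqrt T)^2,r(-x\sqrt T)^2\}\to\infty$. The variable
$H_T$ is at least this quantity times the smaller of the fractions of time spent
above $x\sqrt T$ and below $-x\sqrt T$. Under $\Pb_1$ the process
$Y_{sT}/\sqrt T$ converges to a Wiener process. Letting $x\to0$ after
$T\to\infty$, we see that $H_T\to\infty$ in $\Pb_1$-probability. Since
$\Ex_1[Z_T^{1/2}e^{H_T/2}]\le1$, it follows that $Z_T\to0$, which is (i).

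Finally, suppose that the expression in (iii) is bounded along a subsequence for
some $x$. Let $\tilde\psi$ equal $\psi$ on $[-x\sqrt T,x\sqrt T]$ and keep its
endpoint values outside, and let $\tilde Z_T$ be its likelihood ratio. Then
$1/\tilde Z_T$ is the likelihood ratio for the feedback $1/\tilde\psi$,
multiplied by the bounded factor
$\exp\int_0^T[(\tilde\psi-1)^2/\tilde\psi](Y_t)\dd t$. So $\Ex_1[1/\tilde Z_T]$ is
bounded. We have $Z_T=\tilde Z_T$ on $\{\sup_{t\le T}|Y_t|\le x\sqrt T\}$, and the
$\Pb_1$-probability of this event has a positive limit. Hence $Z_T$ does not tend
to zero, and (i) fails. \End

In Example 1, condition (iii) means $n\vartheta\to\infty$ for the exponential
feedback. For the dead zone it means $\gamma\sqrt n\to\infty$ and
$d=o(\sqrt n)$. For $\psi(x)=\exp\{{\rm sgn}(x)|\vartheta x|^k\}$ it means
$\vartheta\,n^{(k+1)/(2k)}\to\infty$.

Now consider the local model of \cite{DK}. Fix $a$ and a function $\psi$
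satisfying ${\cal M}$ which is continuously differentiable at $0$, with
$\dot\psi(0)>0$. Let $\beta_T(u,\varepsilon)$ and $\beta_T^\circ(u,\varepsilon)$
be the two powers against the feedback
$x\mapsto\psi\bigl(ux/(\dot\psi(0)\,n)\bigr)$.

\begin{theorem}\label{T4}
In this model,
$$
\lim_{\varepsilon\to0}\ \sup_{u>0}\ \limsup_{T\to\infty}\
\bigl[\beta_T^\circ(u,\varepsilon)-\beta_T(u,\varepsilon)\bigr]=0 .
$$
\end{theorem}

\Proof Take $a=1$. By \cite[Section 2]{DK} and Le Cam's third lemma, under the
alternative $\ln Z_T$ converges in law to
$$
\ell_u=\frac u2(1-\zeta_1^2)-\frac{u^2}2\int_0^1\zeta_s^2\dd s,\qquad
{\rm d}\zeta_s=-u\zeta_s\dd s+{\rm d}W_s,\quad\zeta_0=0,
$$
where $W$ is a Wiener process. By It\^o's formula,
$\ell_u=\frac u4(1-\zeta_1^2)-\frac u2\int_0^1\zeta\dd W$. As $u\to\infty$, the
variable $u\zeta_1^2$ is bounded in probability and $2u\int_0^1\zeta_s^2\dd s\to1$.
By the martingale central limit theorem, $(\ell_u-u/4)/\sqrt{u/8}$ is
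asymptotically standard normal.

Let $T\to\infty$ and then $u\to\infty$, and put $k=\lceil2\log_2u\rceil$. With
probability tending to one, $R_T\le u\sup_{t\le T}|Y_t|/\sqrt T$. Together with
\eqref{mom} and \eqref{cal}, this shows that the probability of $\Omega(k,u)$
tends to one. The bound of Lemma \ref{L5} is $O(u^{1/3}\ln^{2/3}u)$, so
$\Pb\{\ln(Z_T/\bar Z_T)>u^{2/5}\}\to0$. Now use \eqref{env} with
$z=\varepsilon^{-1}\exp(-u^{2/5})$. Uniformly in $\varepsilon$, as $u\to\infty$,
$$
\limsup_{T\to\infty}\,[\beta_T^\circ-\beta_T]\le
\Pb\bigl\{|\ell_u-\ln(1/\varepsilon)|\le u^{2/5}\bigr\}+o(1)\longrightarrow0 .
$$
It remains to consider $u\le u_0$. Then $\ell_u\le u_0/2$, and \eqref{env} with
$z=e^{u_0}$ gives $\limsup_T\beta_T^\circ\le\varepsilon e^{u_0}$, which tends to
zero with $\varepsilon$. \End

\section{Discussion}

\noindent{\bf Remark 1.} Monotonicity cannot be replaced by the sign condition
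$x(\psi(x)-1)\ge0$. Take $a=1$ and cut $(0,\infty)$ into cells of length $d$. Put
$\psi=2$ on each cell independently with probability $T^{-3/4}$, and $\psi=1$
elsewhere. Let $d\to0$ with $T$ and the trajectory fixed. Then the average of
$Z_T$ over $\psi$ tends to the likelihood ratio for the feedback
$1+T^{-3/4}{\bf 1}_{\{x>0\}}$, whose law is within Kullback--Leibler divergence
$T^{-1/2}$ of $\Pb_1$. By Scheff\'e's lemma, for small enough $d=d_T$ no test has
average power above its level plus $o(1)$.

On the other hand, as $d\to0$ the variable $H_T$ tends to $(\sqrt2-1)^2T^{-3/4}$
times the time spent above zero, and this limit diverges under $\Pb_1$. As in the
proof of Theorem \ref{T3}, all but a vanishing proportion of these alternatives
are detected by their own Neyman--Pearson tests.

\bigskip
\noindent{\bf Remark 2.} The rate \eqref{rho} changes form at $L=\ln^2n$. For a
fixed alternative with $\Lambda_T^\circ=O_{\Pb}(n)$ and $\chi_T\to0$, Theorem
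\ref{T1} bounds the loss by $O_{\Pb}(n^{1/3}\ln^{2/3}n)$. This is $o(\sqrt n)$.
So any limit theorem for $\ln p_T^\circ$ on the scale $\sqrt n$ holds unchanged
for $\ln p_T$.

\bigskip
\noindent{\bf Remark 3.} The lower bound is proved for $L\le n^{1/3}$ only. It
compares $p$-values on the same trajectory, and we do not claim that its
consequence \eqref{pow} for powers is sharp. The constants have not been
optimized, and the test is conservative. At a conventional level with a trusted
parametric model, the tests of \cite{DK} remain the natural choice.

\bigskip
\noindent{\bf Remark 4.} As in \cite{DK}, the condition $\psi(0)=1$ means that
observation starts at a stress where the intensity equals the loading rate. An
arbitrary unknown initial stress, and random stress drops, are not covered by our
results.

\begin{thebibliography}{99}

\bibitem{Bah} Bahadur, R.R. (1967) An optimal property of the likelihood ratio
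statistic. {\sl Proc. Fifth Berkeley Symp. Math. Statist. Probab.}, 1, 13--26.

\bibitem{BC} Barron, A.R. and Cover, T.M. (1991) Minimum complexity density
estimation. {\sl IEEE Trans. Inform. Theory}, 37, 1034--1054.

\bibitem{BS} Birman, M.S. and Solomjak, M.Z. (1967) Piecewise-polynomial
approximations of functions of the classes $W_p^\alpha$. {\sl Mat. Sb.}, 73,
331--355.

\bibitem{BL} Borovkov, K. and Last, G. (2008) On level crossings for a general
class of piecewise-deterministic Markov processes. {\sl Adv. Appl. Probab.},
40, 815--834.

\bibitem{DK} Dachian, S. and Kutoyants, Yu.A. (2006) Hypotheses testing: Poisson
versus self-correcting. arXiv preprint, October 2006.

\bibitem{DK2} Dachian, S. and Kutoyants, Yu.A. (2006) Hypotheses testing:
Poisson versus self-exciting. {\sl Scand. J. Statist.}, 33, 391--408.

\bibitem{ERS} Elliott, G., Rothenberg, T.J. and Stock, J.H. (1996) Efficient
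tests for an autoregressive unit root. {\sl Econometrica}, 64, 813--836.

\bibitem{FN} Fujii, T. and Nishiyama, Y. (2012) Some problems in nonparametric
inference for the stress release process related to the local time. {\sl Ann.
Inst. Statist. Math.}, 64, 991--1007.

\bibitem{HWR} Hore, R., Wang, R. and Ramdas, A. (2026) Online monotone density
estimation and log-optimal calibration. arXiv:2602.08927.

\bibitem{IKL} Inglot, T., Kallenberg, W.C.M. and Ledwina, T. (2000) Vanishing
shortcoming and asymptotic relative efficiency. {\sl Ann. Statist.}, 28,
215--238.

\bibitem{IW} Isham, V. and Westcott, M. (1979) A self-correcting point process.
{\sl Stochastic Process. Appl.}, 8, 335--347.

\bibitem{Kal} Kallenberg, W.C.M. (1978) {\sl Asymptotic Optimality of Likelihood
Ratio Tests in Exponential Families}. Mathematical Centre Tracts 77, Amsterdam.

\bibitem{LS} Liptser, R.S. and Shiryaev, A.N. (2001) {\sl Statistics of Random
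Processes II}, 2nd ed. Springer, Berlin.

\bibitem{Lus} Luschgy, H. (1993) On a singularity occurring in a self-correcting
point process model. {\sl Ann. Inst. Statist. Math.}, 45, 445--452.

\bibitem{OV} Ogata, Y. and Vere-Jones, D. (1984) Inference for earthquake
models: a self-correcting model. {\sl Stochastic Process. Appl.}, 17, 337--347.

\bibitem{VW} Vovk, V. and Wang, R. (2021) E-values: calibration, combination and
applications. {\sl Ann. Statist.}, 49, 1736--1754.

\bibitem{WRB} Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020) Universal
inference. {\sl Proc. Natl. Acad. Sci. USA}, 117, 16880--16890.

\bibitem{WWG} Wei, Y., Wainwright, M.J. and Guntuboyina, A. (2019) The geometry
of hypothesis testing over convex cones: generalized likelihood ratio tests and
minimax radii. {\sl Ann. Statist.}, 47, 994--1024.

\end{thebibliography}

\end{document}
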